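# NON-UNIQUE OPTIMAL LAG SETS IN PARTIALLY LINEAR AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consistency theorems for lag selection assume a single smallest set of nonlinear lags. We ask which families of lag sets can be minimal for one and the same stationary, mixing, partially linear autoregression with independent, identically distributed errors having a density. The minimal set is unique for every regression function if and only if that density is positive almost everywhere. If the density is positive exactly on a bounded interval, a family of non-nested, non-empty sets occurs if and only if its members share a lag; the construction uses a step function and a linear component of unrestricted finite order. For a suitable bimodal density, every such family occurs with a smooth function. When no linear component is removed, we classify the families of minimal sets lying within the order of the process. The criterion is a congruence condition for each divisor of the order.

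*Key words and phrases:* Identifiability, lag selection, Markov boundary, nonlinear autoregression, partially linear model, subset selection.

## 1. Introduction

Selecting the lags of a nonlinear autoregression is a well studied problem. Cheng and Tong (1992) determine the order by cross validation, Yao and Tong (1994) select subsets, and Tjøstheim and Auestad (1994) and Tschernig and Yang (2000) use final prediction error criteria. For partially linear models, see Gao and Yee (2000) on estimation and Gao and Tong (2004) on selection. Avramidis (2005) selects the nonparametric regressors first and the linear regressors second. His target is a smallest set of nonparametric regressors that loses no predictive power, and his assumption A1 requires this set to be unique. He also takes the regressors to have compact support, as a technical convenience.

Outside time series, the possible failure of uniqueness is well understood. A minimal set of predictors, or Markov boundary, is unique when the joint density is positive (Pearl (1988)), and Peters (2015) shows how the underlying intersection property depends on the connectedness of the support. Statnikov, Lytkin, Lemeire and Aliferis (2013) and Wang and Wang (2020) study distributions with several Markov boundaries. If the joint law may be chosen freely, any family of non-nested sets can be the family of minimal sets. This follows from the secret sharing constructions of Ito, Saito and Nishizeki (1989) and Benaloh and Leichter (1990).

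In an autoregression the joint law cannot be chosen freely. The regression function generates its own regressors, and each regressor contains a new independent error. It is therefore not clear that uniqueness can fail for a mixing process, or in what ways. We know of no earlier classification in this setting.

In this paper we give two classifications. Section 2 treats the partially linear model, where the answer depends on the support of the errors. Section 3 treats models without a linear component, where an arithmetic obstruction appears. Section 4 shows that bounded errors permit non-uniqueness even when the nonlinearity is smooth and arbitrarily weak. Discussion and examples follow, and proofs are in the Appendix. Our constructions borrow two devices. One is the secret sharing idea of placing a copy of a secret at each point of a set that every qualified coalition must meet. The other is the recovery of past discrete errors from a moving average by nonlinear means, as in Shepp, Slepian and Wyner (1980).

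## 2. Model and Optimal Sets of the Nonparametric Component

Fix the number $Q$ of candidate nonparametric lags and consider

$$Y_t=\sum_{j=1}^p\theta_jY_{t-j}+g_t+\epsilon_t,\qquad g_t=g(Y_{t-1},\ldots,Y_{t-Q}),\tag{1}$$

where $p<\infty$ and $g$ is a Borel function. Put $\mu_t=Y_t-\epsilon_t$, $\mathcal F_t=\sigma(Y_s:s\le t)$ and $\mathbf Y_A=(Y_{-a}:a\in A)$. We use the following conditions.

**C1** $\{Y_t\}$ is strictly stationary. The $\epsilon_t$ are identically distributed with mean zero, and $\epsilon_t$ is independent of $\mathcal F_{t-1}$.

**C2** The remote past $\bigcap_t\mathcal F_t$ is trivial.

**C3** The errors have a density $f$.

Condition C2 follows from strong mixing at any rate.

**Definition 1.** A set $A\subseteq\{1,\ldots,Q\}$ is *sufficient* if $\mu_0$ is almost surely the sum of a finite linear combination of lags and a Borel function of $\mathbf Y_A$. The sufficient sets that are minimal under inclusion form the *optimal family*.

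The optimal family is an *antichain*, by which we mean a non-empty family in which no member contains another. It equals $\{\emptyset\}$ exactly when the autoregression is linear.

**Remark 1.** Avramidis (2005) holds $\theta$ fixed, so that for square integrable data his criterion asks whether $g_0$ is a function of $\mathbf Y_A$. We let the linear part vary, which makes the definition a property of the process. The two definitions give the same sets in all our constructions. His assumption A1 fails whenever two members of the optimal family have the smallest size.

**Theorem 1.** *Consider models* (1) *satisfying* C1–C3, *and let $\mathcal A$ be an antichain of non-empty subsets of $\{1,\ldots,Q\}$.*

(a) *If $f>0$ almost everywhere, the optimal family has exactly one member.*

(b) *Fix a density $f$ that is positive exactly on a bounded interval. Then $\mathcal A$ is the optimal family of some model with error density $f$ if and only if the members of $\mathcal A$ have a lag in common. Necessity also holds for unbounded intervals.*

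(c) *For every $\mathcal A$ there is a model with optimal family $\mathcal A$ in which $g$ and $f$ are infinitely differentiable and $f$ is supported on two bounded intervals.*

*In* (b) *and* (c) *the process can be chosen bounded and geometrically $\beta$-mixing, with $\theta_1,\ldots,\theta_Q$ all non-zero. In* (b), *$g$ can be chosen to take finitely many values.*

Part (a) is the classical positivity argument and is included for comparison. Part (b) covers uniform errors. By the theorem of Sperner (1928), the largest possible number of optimal sets is $\binom{Q-1}{\lfloor (Q-1)/2\rfloor}$ in case (b) and $\binom{Q}{\lfloor Q/2\rfloor}$ in case (c).

**Remark 2.** The ambiguity reaches the parametric component. Apply (b) with $\mathcal A=\{\{1,2\},\{1,3\}\}$. In one optimal representation lag 2 is nonlinear, while lag 3 is linear with a non-zero coefficient. In the other their roles are exchanged. The correct outcome of the second selection step thus depends on how the first step resolves a tie.

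## 3. Models without a Parametric Component

In the proof of Theorem 1 the linear component carries information from one lag to another. Without it the possibilities are more restricted. The next definition applies to any stationary real process.

**Definition 2.** A finite set $A$ of lags is a *Markov set* if the conditional law of $Y_0$ given $\mathcal F_{-1}$ is almost surely a function of $\mathbf Y_A$. The *order* of the process is the least $P$ for which $\{1,\ldots,P\}$ is a Markov set. The *Markov family* consists of the minimal Markov sets contained in $\{1,\ldots,P\}$.

Under C1, $A$ is a Markov set exactly when $\mu_0$ is a function of $\mathbf Y_A$. If $P\ge1$, every member of the Markov family contains $P$.

**Theorem 2.** *Let $\mathcal A$ be an antichain of subsets of $\{1,\ldots,P\}$, each containing $P$. The following are equivalent.*

(i) *$\mathcal A$ is the Markov family of a stationary process of order $P$ satisfying* C2.

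(ii) *For every divisor $d$ of $P$, either all members of $\mathcal A$ consist of multiples of $d$, or some non-zero residue class modulo $d$ meets every member.*

(iii) *For every bounded, non-degenerate error law with mean zero, $\mathcal A$ is the Markov family of a finitely dependent autoregression $Y_t=g(Y_{t-1},\ldots,Y_{t-P})+\epsilon_t$ of order $P$, satisfying* C1, *in which $g$ takes finitely many values.*

Statement (i) assumes no additive structure. The restriction (ii) therefore also applies to variance models such as the semiparametric ARCH model of Avramidis (2005, Section 5).

**Corollary 1.** *Consider stationary processes of order $P\ge2$ satisfying* C2.

(a) *Unless the Markov family is $\{\{P\}\}$, its members share a second lag besides $P$. For prime $P$ this is the only restriction.*

(b) *The largest possible number of members is $\binom{P-2}{\lfloor (P-2)/2\rfloor}$. In particular, the least order at which there can be two members is four.*

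Part (a) is the case $d=P$ of (ii). The bound in (b) then follows from Sperner's theorem. It is attained because (ii) holds for every antichain whose members all contain $1$ and $P$.

## 4. Weak and Smooth Nonlinearity

The constructions for Theorem 1(b) and Theorem 2 use jumps that are large compared with the errors. One might hope that smoothness or weak dependence restores uniqueness. The next result shows that any antichain can still be embedded, at the price of some extra common lags.

For $k\ge1$ put $\kappa=k+1$, $Q=2\kappa$, $S=\{\kappa+1,\ldots,\kappa+k\}$ and $C=\{1,\ldots,\kappa\}\cup\{2\kappa\}$.

**Theorem 3.** *Let $f$ be a density with mean zero that vanishes on a set of positive Lebesgue measure. Let $\mathcal B$ be an antichain of non-empty subsets of $S$, and let $\eta>0$. There is a geometrically $\beta$-mixing model* (1) *satisfying* C1–C3, *with error density $f$, $\theta=0$ and $|g|\le\eta$, whose optimal family is $\{C\cup B:B\in\mathcal B\}$.*

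*If $f$ vanishes on an open interval, $g$ can be chosen infinitely differentiable, with all derivatives up to any prescribed order bounded by $\eta$.*

Together with Theorem 1(a), this shows that an error density guarantees uniqueness for all $Q$ and $g$ if and only if it is positive almost everywhere. Analyticity of $g$ is another guarantee.

**Proposition 1.** *Under* C1 *and* C3, *if $g$ is real analytic on $\mathbb R^Q$, the optimal family has exactly one member.*

## 5. Further Discussion

The consistency theorems of Avramidis (2005) assume uniqueness, so our results do not contradict them. They show that uniqueness is a separate restriction, which boundedness, smoothness and geometric mixing do not imply. A bounded process has bounded errors, so the compact support assumption leads into the setting of Theorem 3. The function in his Example 1 is analytic, and Proposition 1 shows that its optimal set is unique.

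When uniqueness fails, equations with different lags generate the same process, and no procedure can tell which of them was used. Stepwise searches are also affected. By Theorem 1(b), the optimal family can be $\{\{1,2\},\{1,3,4,\ldots,Q\}\}$. A backward search that first discards lag 2 loses no predictive power, but it then stops at $Q-1$ lags although two are enough.

We leave three questions open. For continuous $g$ and errors supported on an interval, we have the necessary condition of Theorem 1(b) and the embedding of Theorem 3, but no exact classification. Theorem 2 does not classify minimal Markov sets that reach beyond the order. Finally, we do not determine which member of an optimal family cross validation prefers.

## 6. Examples

**Example 1.** Let $\epsilon_t=b_t+\xi_t$, where the $b_t$ are independent fair signs and the $\xi_t$ are independent of them and of each other, with a common symmetric density on $[-0.01,0.01]$. Put $Y_t=\sum_{j\ge0}4^{-j}(\epsilon_{t-j}+0.01\,b_{t-j-2})$. Then $|Y_t-b_t-b_{t-1}/4|\le0.11$, so $\operatorname{sgn}Y_t=b_t$ and $\operatorname{sgn}(Y_t-\operatorname{sgn}Y_t)=b_{t-1}$. The process satisfies both

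$$Y_t=\tfrac14Y_{t-1}+0.01\operatorname{sgn}(Y_{t-2})+\epsilon_t$$

and

$$Y_t=\tfrac14Y_{t-1}+0.01\operatorname{sgn}(Y_{t-1}-\operatorname{sgn}Y_{t-1})+\epsilon_t .$$

For $Q=2$ the optimal family is $\{\{1\},\{2\}\}$. By Theorem 1(b), this cannot happen with uniform errors.

**Example 2.** Let $\epsilon_t$ be uniform on $(-1,1)$, let $e_t=I(\epsilon_t>0)$, and put $Y_t=\epsilon_t+2e_{t-1}+4e_{t-3}+8e_{t-7}$. The value $Y_t$ reveals $e_t,e_{t-1},e_{t-3}$ and $e_{t-7}$. Hence $e_{-1}$ can be read from lag 1, $e_{-3}$ from lag 2 or 3, and $e_{-7}$ from lag 4, 6 or 7. The order is four and the Markov family is $\{\{1,2,4\},\{1,3,4\}\}$.

**Example 3.** At order six, the family $\{\{1,3,6\},\{3,4,6\}\}$ satisfies (ii) and so occurs. The family $\{\{1,3,6\},\{2,3,6\}\}$ violates (ii) for $d=3$. It is not the Markov family of any stationary mixing process.

## Appendix

Let $\mathcal A$ be an antichain of non-empty sets. A *cut* is a minimal set that meets every member of $\mathcal A$. The following duality is standard (Edmonds and Fulkerson (1970)).

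**Lemma 1.** *A set contains a member of $\mathcal A$ if and only if it meets every cut.*

**Proof.** Every member meets every cut. If $A$ contains no member, its complement meets every member and so contains a cut.

**Lemma 2.** *Assume* C1 *and* C3. *Let $G_0,G_1$ be events of positive probability on which $g_0$ takes two different constant values. If the measures $\Pr(G_\beta\cap\{\mathbf Y_A\in\cdot\})$, $\beta=0,1$, are not mutually singular, then $A$ is not sufficient.*

**Proof.** Suppose that $g_0=\sum_{j\notin A}\alpha_jY_{-j}+h(\mathbf Y_A)$, the sum being finite. If some $\alpha_j\ne0$, then on $G_0$ the variable $Y_{-j}$ equals a Borel function of finitely many other lags. This event is null, because C1 and C3 make all finite-dimensional laws absolutely continuous. Hence $g_0=h(\mathbf Y_A)$, and the two measures are carried by disjoint level sets of $h$, a contradiction.

We also use Dobrushin's criterion. Suppose that, for some fixed $n$, copies of a Markov chain started at any two states can be coupled to agree at time $n$ with probability bounded away from zero. The $n$-step kernel is then a strict contraction in total variation. The chain has a unique stationary version, which is geometrically $\beta$-mixing and so satisfies C2.

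**Proof of Theorem 1(a).** Every finite vector of lags has a density that is positive almost everywhere. If $A$ and $B$ are sufficient, there are Borel functions $h,h'$ and a linear form $\ell$ with $h(y_A)=h'(y_B)+\ell(y)$ for Lebesgue almost all $y$. By Fubini's theorem we may fix the coordinates outside $A$ so that this holds for almost all $y_A$. Thus $h$ is a linear form plus a function of $y_{A\cap B}$, and $A\cap B$ is sufficient.

**Proof of Theorem 1(b): necessity.** Suppose that no lag belongs to all sufficient sets. Then for each $k\ge1$ there is a number $\beta_k$ such that $\mu_0-\beta_kY_{-k}$ is a function of finitely many lags other than $k$. For $k>Q$ we take $\beta_k=\theta_k$, with $\theta_k=0$ for $k>p$. Put

$$r_t=\mu_t-\sum_k\beta_kY_{t-k}.$$

For every $k$, the variable $r_t$ is almost surely a function of finitely many past values other than $Y_{t-k}$.

We show by induction that $r_t$ is $\mathcal F_0$-measurable for all $t\ge1$. This is clear for $t=1$. If it holds for $r_1,\ldots,r_{t-1}$, then, given $\mathcal F_0$, the vector $(Y_1,\ldots,Y_{t-1})$ is an invertible affine image of $(\epsilon_1,\ldots,\epsilon_{t-1})$. Its conditional law is therefore equivalent to Lebesgue measure on an open convex set $D$.

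For almost every past, regard $\arctan r_t$ as a function on $D$. For each coordinate, it agrees almost everywhere with a function that does not involve that coordinate. Its distributional gradient vanishes, so it is almost everywhere constant on the connected set $D$. This completes the induction.

By stationarity, $r_0$ is $\mathcal F_{-n}$-measurable for every $n$, and by C2 it is constant. The optimal family is then $\{\emptyset\}$, which is not $\mathcal A$.

**Proof of Theorem 1(b): sufficiency.** Let $c$ be a common lag and let $T_1,\ldots,T_r$ be the cuts of $\mathcal A$. One of them is $\{c\}$. Choose $R,\eta>0$ such that $|\epsilon_t|\le R$ and $f>0$ on $(-3\eta,3\eta)$.

*Step 1: the linear component.* Put $x_i=i(Q+1)$ and $J=\{0\}\cup\bigcup_i(x_i-T_i)$. For $1\le k\le Q$,

$$x_i-k\in J\iff k\in T_i.\tag{2}$$

Choose $\lambda\in(0,1/3)$ with $(R+\eta)\lambda/(1-\lambda)\le\eta/4$. Call the numbers $K\sum_{j\in J}\lambda^jd_j$, $d_j\in\{0,1\}$, *levels*. They are at least $K\lambda^{x_r}/2$ apart, and we fix $K$ so that this exceeds $2(R+2\eta)$. A number $y$ within $R+2\eta$ of a level determines the digits $D_j(y)$, $j\in J$, of that level, and the remainder $w(y)$, which is $y$ minus the level. Elsewhere set these functions to zero.

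The polynomial $\Psi(z)=\sum_{j\in J}\lambda^jz^j$ satisfies $\|\Psi-1\|_1<1/2$, where $\|\cdot\|_1$ is the sum of the absolute coefficients. It is therefore invertible in the Banach algebra of absolutely summable power series, where inversion is continuous. Truncating $1/\Psi$ gives a polynomial $a(z)=1-\sum_{j\le p}\theta_jz^j$, with no zeros in the closed unit disc, such that $\psi=1/a$ satisfies

$$(K+R+\eta)\|\psi-\Psi\|_1<\eta/4.$$

A small perturbation makes $\theta_1,\ldots,\theta_Q$ non-zero.

*Step 2: the nonparametric component.* Consider input histories $u_t=Kb_t+v_t$ with $b_t\in\{0,1\}$ and $|v_t|\le R+\eta$. Their outputs $Y_t=\sum_j\psi_ju_{t-j}$ satisfy

$$Y_t=K\sum_{j\in J}\lambda^jb_{t-j}+W_t,\qquad |W_t-v_t|\le\eta/2.\tag{3}$$

Hence $D_j(Y_t)=b_{t-j}$ and $w(Y_t)=W_t$. Let $\mathcal X$ be the compact set of vectors of $N=\max(p,Q)$ consecutive outputs of such histories. Choose any $\tau_i\in T_i$ and define

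$$g(y_1,\ldots,y_Q)=K\,I\{w(y_c)>0\}+\sum_{i=1}^r\eta\,2^{-i-1}D_{x_i-\tau_i}(y_{\tau_i}).\tag{4}$$

Started in $\mathcal X$, recursion (1) extends the input history by

$$b_t=I(W_{t-c}>0),\qquad v_t=\epsilon_t+\sum_i\eta\,2^{-i-1}b_{t-x_i}.$$

So $\mathcal X$ is invariant, and

$$g_t=Kb_t+\sum_i\eta\,2^{-i-1}b_{t-x_i},\qquad W_t=\epsilon_t+\Delta_t,\tag{5}$$

where $\Delta_t$ is determined by the past and $|\Delta_t|\le\eta$.

*Step 3: mixing.* Start two copies anywhere in $\mathcal X$ and give them the same errors for $L$ steps. With probability $\pi^L$, where $\pi=\Pr(-3\eta<\epsilon_t<-\eta)>0$, all these errors lie in $(-3\eta,-\eta)$. As long as the errors stay in this interval, $W_t<0$, and hence $g_t=0$ in both copies for $t>c+x_r$. The difference of the copies then solves a stable linear recursion, so it is uniformly small when $L$ is large.

Translation is continuous in $L^1$. At each of the next $N$ steps we can therefore couple the errors so that, with conditional probability at least $\pi/2$, both lie in $(-3\eta,-\eta)$ and the two new observations are equal. Such a step does not increase the largest difference between the two state vectors. After $N$ such steps the states agree. Dobrushin's criterion gives the required stationary process.

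*Step 4: the sufficient sets.* Suppose that $A$ meets every cut. Then $c\in A$, so $\mathbf Y_A$ determines $b_0$. It also determines $b_{-x_i}=D_{x_i-\tau}(Y_{-\tau})$, for any $\tau\in A\cap T_i$. By (5), $A$ is sufficient.

Now suppose that $A\cap T_i=\emptyset$. Put $I_0=(-2\eta,-\eta)$, $I_1=(\eta,2\eta)$ and $n=x_r+Q+c$. By (5), the vector $(W_{-n},\ldots,W_{-1})$ has a density that is positive almost everywhere on $(I_0\cup I_1)^n$. Let $G_\beta$ be the event that $W_{-x_i-c}\in I_\beta$ and all other coordinates of this vector lie in $I_0$.

On $G_\beta$ we have $b_{-x_i}=\beta$, and $b_{-k}=0$ for all other $0\le k\le x_r+Q$. Thus $g_0=\beta\eta2^{-i-1}$. By (2) and (3), $Y_{-a}=W_{-a}$ for every $a\in A$. Since $x_i+c>Q$, the law of $\mathbf Y_A$ on either event is equivalent to Lebesgue measure on $I_0^A$. By Lemma 2, $A$ is not sufficient. Lemma 1 now shows that the optimal family is $\mathcal A$.

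**Proof of Theorem 1(c).** Let $\epsilon_t$ have a symmetric, infinitely differentiable density that is positive exactly on $(-1,1)$. Carry out Steps 1 and 2 with one change: the $b_t$ are now independent fair bits, independent of $\{\epsilon_t\}$. The error of the model is $K(b_t-1/2)+\epsilon_t$, and the first term of (4) is replaced by the constant $K/2$. No common lag is needed.

The digits $D_j$ are constant on finitely many disjoint compact intervals. They extend to infinitely differentiable functions, and so does $g$. In Step 3, require also that the new bits be zero, which makes $g_t$ eventually equal to $K/2$ in both copies. In Step 4, let $G_\beta$ prescribe the same values of the bits $b_{-1},\ldots,b_{-x_r-Q}$ directly, together with $W_{-1},\ldots,W_{-Q}\in I_0$. The rest of the argument is unchanged.

**Proof of Theorem 2.** Clearly (iii) implies (i).

*(i) implies (ii).* Fix $d\ge2$, and suppose that each non-zero class modulo $d$ is avoided by some member of $\mathcal A$. For a class $\rho$, put $\mathcal H_\rho^t=\sigma(Y_s:1\le s\le t,\ s\equiv\rho)$. We claim that these $d$ sigma-fields are conditionally independent given $\mathcal F_0$.

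Assume the claim at time $t-1$, and let $Z=E\{\phi(Y_t)\mid\mathcal F_{t-1}\}$ for a bounded Borel function $\phi$. For each $\rho\not\equiv t$, some Markov set avoids the class $t-\rho$. So $Z$ is measurable with respect to $\mathcal F_0$ and the blocks other than $\mathcal H_\rho^{t-1}$. Given $\mathcal F_0$, the blocks have a product law. Integrating them out one at a time shows that $Z$ is measurable with respect to $\mathcal F_0\vee\mathcal H_t^{t-1}$. For bounded $\mathcal H_\rho^{t-1}$-measurable variables $H_\rho$, it follows that

$$E\Big\{\phi(Y_t)\prod_\rho H_\rho\,\Big|\,\mathcal F_0\Big\}=E\{\phi(Y_t)H_t\mid\mathcal F_0\}\prod_{\rho\not\equiv t}E(H_\rho\mid\mathcal F_0).$$

This proves the claim at time $t$.

Now let each $H_\rho$ be a bounded function of finitely many observations at times in class $\rho$. By stationarity,

$$E\Big(\prod_\rho H_\rho\,\Big|\,\mathcal F_{-n}\Big)=\prod_\rho E(H_\rho\mid\mathcal F_{-n})$$

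for all large $n$. Reverse martingale convergence and C2 show that the $d$ subseries are independent. Consequently, for any Markov set $A$,

$$E\{\phi(Y_0)\mid\mathcal F_{-1}\}=E\{\phi(Y_0)\mid\mathbf Y_A\}=E\{\phi(Y_0)\mid\mathbf Y_{A\cap d\mathbb Z}\}.$$

So $A\cap d\mathbb Z$ is a Markov set, and every minimal Markov set consists of multiples of $d$.

*(ii) implies (iii).* Let $|\epsilon_t|\le R$, $K>R$ and $e_t=I(\epsilon_t>0)$. For a finite set $J$ of non-negative integers containing $0$, put

$$Y_t=\epsilon_t+K\sum_{j\in J\setminus\{0\}}2^je_{t-j},\qquad S_j(J)=\{1\le k\le P:j-k\in J\}.$$

This process is finitely dependent and satisfies C1. Observing $Y_t$ is equivalent to observing $\epsilon_t$ and $(e_{t-j}:j\in J)$. For $A\subseteq\{1,\ldots,P\}$, the non-degenerate bit $e_{-j}$ is determined by $\mathbf Y_A$ if $A$ meets $S_j(J)$, and is independent of $\mathbf Y_A$ otherwise. Hence $A$ is a Markov set if and only if it meets $S_j(J)$ for every $j\in J\setminus\{0\}$.

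Call $J$ *good* if each of these sets $S_j(J)$ contains a cut of $\mathcal A$. By Lemma 1, it is enough to find a good $J$ for which every cut is one of the sets $S_j(J)$, $j\in J\setminus\{0\}$. Since $\{P\}$ is a cut, the order will then be exactly $P$.

The set $\{0\}$ is good, and $S_j(J)$ depends only on elements smaller than $j$. It therefore suffices to prove the following. Given a good $J$ with maximum $z$ and a cut $T$, one can adjoin larger elements to obtain a good $J'$ whose maximum $w$ satisfies $S_w(J')=T$.

Extend $J$ to an infinite set $H$ by examining $j=z+1,z+2,\ldots$ in turn, and including $j$ exactly when $S_j(H)$ contains a cut. Because $\{P\}$ is a cut, $H$ contains $z+P,z+2P,\ldots$. Let $d$ be the least divisor of $P$ such that $H$ contains all large integers congruent to $z$ modulo $d$.

We claim that all members of $\mathcal A$ consist of multiples of $d$. Otherwise, by (ii), some non-zero class $\rho$ modulo $d$ meets every member and so contains a cut $T'$. If $H$ contains all large integers in a class $y$ modulo $d$, then $j-T'\subseteq H$ for every large $j\equiv y+\rho$, and so $j\in H$. Iterating, $H$ contains all large integers congruent to $z$ modulo $\gcd(d,\rho)$. This contradicts the choice of $d$.

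In particular $T\subseteq d\mathbb Z$. Take a large $w\equiv z\pmod d$ and put

$$J'=\big(H\cap[0,w-P-1]\big)\cup(w-T)\cup\{w\}.$$

For $\tau\in T$, the integer $w-\tau-P$ is large, congruent to $z$, and at most $w-P-1$. It therefore lies in $J'$, so $S_{w-\tau}(J')$ contains the cut $\{P\}$. Finally, $S_w(J')=T$. Thus $J'$ has the required properties.

**Proof of Theorem 3.** For each cut $T$ of $\mathcal B$, introduce three letters $(T,0)$, $(T,1)$ and $(T,*)$. Add two more letters, *blank* and *stop*. For $\beta=0,1$, the *word* $w_T^\beta$ assigns $(T,\beta)$ to the lags in $T$ and $(T,*)$ to the other lags in $S$.

*Step 1: auxiliary functions.* We need an arbitrarily small $\delta\ne0$, sets $I_\ell$ (one for each letter) and $E$ of positive Lebesgue measure, and functions $\phi_\ell,\tilde\phi_\ell,\omega,\tilde\omega$ with values in $[0,1]$, such that:

1. $\phi_\ell=1$ on $I_\ell$, $\tilde\phi_\ell=1$ on $\{\phi_\ell>0\}$, $\omega=1$ on $E$, and $\tilde\omega=1$ on $\{\omega>0\}$.
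2. The sets $\{\tilde\phi_\ell>0\}$ and $\{\tilde\omega>0\}$ are pairwise disjoint.
3. Both $f$ and $f(\cdot-\delta)$ are positive on each $I_\ell$, and $f(\cdot-\delta)>0$ on $E$.
4. $\omega(\epsilon_t)=0$ almost surely.

There are arbitrarily small $\delta$ for which $E=\{f=0\}\cap\{f(\cdot-\delta)>0\}$ has positive measure. Otherwise $\{f>0\}$ would be invariant, up to null sets, under all translations, and so would have a null complement. Fix disjoint subsets of $\{f>0\}$ of positive measure, one for each letter, and intersect them with $\{f(\cdot-\delta)>0\}$ to obtain the $I_\ell$. Their probabilities under $f$ stay bounded away from zero as $\delta\to0$, by continuity of translation in $L^1$. Taking all the functions to be indicators gives properties 1–4.

If $f$ vanishes on an open interval, we may assume after a reflection that some point $z$ of the support of the error law has an interval $(z,z+\gamma)$ outside that support. For $0<\delta<\gamma$, the function $f(\cdot-\delta)$ is positive on a subset of $(z,z+\delta)$ of positive measure. Let $E$ be a compact part of this subset with positive measure, and let $\omega,\tilde\omega$ be smooth bumps supported in $(z,z+\delta)$. Choose the sets for the letters inside fixed disjoint compact intervals not containing $z$. Then $\phi_\ell$ and $\tilde\phi_\ell$ can be smooth bumps that do not depend on $\delta$.

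*Step 2: the model.* Put $\chi=1-\tilde\omega-\tilde\phi_{\rm stop}$ and, for $B\subseteq S$,

$$h_B(y)=1-\prod_{\tau\in B}\Big\{1-\sum_T\tilde\phi_{(T,1)}(y_\tau)\Big\}.$$

With $0<\delta'\le|\delta|$, and the sum running over all words, define

$$g(y)=\delta\sum_w\prod_{i=1}^k\phi_{w(\kappa+i)}(y_i)+\delta'\,\omega(y_\kappa)\,\chi(y_{2\kappa})\,h_S(y).\tag{6}$$

Distinct words give products with disjoint supports, so $|g|\le2|\delta|$. Choosing first $\delta$ and then $\delta'$ small gives the stated bounds on $g$ and its derivatives.

For small $\delta$, any two conditional laws of the next observation are within total variation distance $1/2$. Coupling for $Q$ consecutive steps verifies Dobrushin's criterion. Also, the conditional probability that the next observation lies in $I_{\rm blank}$ is bounded away from zero.

*Step 3: sufficient sets.* Consider the event $\omega(Y_{-\kappa})\chi(Y_{-2\kappa})\ne0$. On it $\omega(Y_{-2\kappa})=0$, so the second term of (6) vanishes at time $-\kappa$. If the first term vanished too, we would have $Y_{-\kappa}=\epsilon_{-\kappa}$, which property 4 excludes almost surely. Hence there is a word $w=w_T^\beta$ with $\phi_{w(\tau)}(Y_{-\tau})>0$ for all $\tau\in S$.

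Every $B\in\mathcal B$ meets $T$, so properties 1 and 2 give $h_B=\beta=h_S$ on this event. We may thus replace $h_S$ by $h_B$ in (6) without changing $g_0$, almost surely. So $C\cup B$ is sufficient.

*Step 4: insufficient sets.* A *string* assigns a letter or the symbol $E$ to each of the lags $1,\ldots,2Q$. Its event is that each $Y_{-j}$ lies in the corresponding set. Lags not mentioned below are blank, and these include $Q+1,\ldots,2Q$. We use $E$ only at lag $\kappa$, and only when a word occupies $S$.

On the event of such a string, $g_{-j}\in\{0,\delta\}$ for $1\le j\le Q$, and $g_{-\kappa}=\delta$ if $E$ is used. By property 3, the law of $(Y_{-1},\ldots,Y_{-Q})$ on the event is equivalent to Lebesgue measure on the corresponding product set. By Lemma 2, if two strings give different constant values of $g_0$, every sufficient set contains a lag at which they differ.

A word copied to lags $1,\ldots,k$ gives $g_0=\delta$, and blanking any one of these lags gives $g_0=0$. The string with $w_T^1$ on $S$ and $E$ at lag $\kappa$ gives $g_0=\delta'$. This value becomes zero after any one of three changes: a blank at lag $\kappa$, a stop at lag $2\kappa$, or $w_T^0$ in place of $w_T^1$. The last change affects exactly the lags in $T$. So every sufficient set contains $C$ and meets every cut of $\mathcal B$, and Lemma 1 completes the proof.

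**Proof of Proposition 1.** Let $A^*$ be the set of $j$ for which $\partial_jg$ is not constant. Then $g$ is a linear form plus a function of $y_{A^*}$, so $A^*$ is sufficient.

Let $A$ be any sufficient set. By absolute continuity, $g(y)=\sum_{j\notin A}\alpha_jy_j+h(y_A)$ on a set of positive Lebesgue measure in some $\mathbb R^N$, $N\ge Q$. Fix $j\notin A$. By Fubini's theorem, for a set of values of the other coordinates having positive measure, the analytic function $y_j\mapsto g(y)-\alpha_jy_j$ is constant on a set of positive measure, and hence constant. So $\partial_jg=\alpha_j$ on a set of positive measure, and therefore everywhere. Thus $j\notin A^*$, which proves $A^*\subseteq A$.

## References

Avramidis, P. (2005). Two-step cross-validation selection method for partially linear models. *Statist. Sinica* **15**, 1033-1048.

Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone functions. In *Advances in Cryptology, CRYPTO '88*, 27-35. Springer, New York.

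Cheng, B. and Tong, H. (1992). On consistent nonparametric order determination and chaos. *J. Roy. Statist. Soc. Ser. B* **54**, 427-474.

Edmonds, J. and Fulkerson, D. R. (1970). Bottleneck extrema. *J. Combin. Theory* **8**, 299-306.

Gao, J. and Tong, H. (2004). Semiparametric nonlinear time series model selection. *J. Roy. Statist. Soc. Ser. B* **66**, 321-336.

Gao, J. and Yee, T. (2000). Adaptive estimation in partially linear autoregressive models. *Canad. J. Statist.* **28**, 571-586.

Ito, M., Saito, A. and Nishizeki, T. (1989). Secret sharing scheme realizing general access structure. *Electron. Comm. Japan Part III* **72**, 56-64.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, San Mateo.

Peters, J. (2015). On the intersection property of conditional independence and its application to causal discovery. *J. Causal Inference* **3**, 97-108.

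Shepp, L. A., Slepian, D. and Wyner, A. D. (1980). On prediction of moving-average processes. *Bell System Tech. J.* **59**, 367-415.

Sperner, E. (1928). Ein Satz über Untermengen einer endlichen Menge. *Math. Z.* **27**, 544-548.

Statnikov, A., Lytkin, N. I., Lemeire, J. and Aliferis, C. F. (2013). Algorithms for discovery of multiple Markov boundaries. *J. Mach. Learn. Res.* **14**, 499-566.

Tjøstheim, D. and Auestad, B. H. (1994). Nonparametric identification of nonlinear time series: selecting significant lags. *J. Amer. Statist. Assoc.* **89**, 1410-1419.

Tschernig, R. and Yang, L. (2000). Nonparametric lag selection for time series. *J. Time Ser. Anal.* **21**, 457-487.

Wang, Y. and Wang, L. (2020). Causal inference in degenerate systems: an impossibility result. In *Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics*, PMLR **108**.

Yao, Q. and Tong, H. (1994). On subset selection in non-parametric stochastic regression. *Statist. Sinica* **4**, 51-70.
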